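\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\bU}{\mathbf U}
\newcommand{\bu}{\mathbf u}
\newcommand{\1}{\mathbf 1}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\wt}[1]{\langle #1\rangle}

\title{Optimal Sample Complexity of Learning Fully Nonlinear Parabolic
Equations from Weak and Strong Simulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

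\begin{document}
\maketitle

\begin{abstract}
We study how many simulations are needed to learn the solution of a fully
nonlinear parabolic equation, with its gradient and Hessian, when the linear
part of the equation is available only through a simulator. With $B$ samples,
the zeroth-order method of Jia, Ouyang, Pham, and Zhou was shown to have
statistical error $B^{-1/8}$ under a weak simulator and $B^{-1/4}$ under a
strong one. For the same method and under the same assumptions, we prove the
rates $B^{-1/4}$ and $B^{-1/2}$, up to subpolynomial factors, and we double the
order of the time-discretization error. Matching lower bounds show that no
algorithm has better statistical exponents, so the two simulators differ in
power. We then show that the difference disappears when the equation is stable,
in the sense that its residual controls the error. For such equations, a
defect-correction method attains the optimal rate $B^{-1/2}$, up to logarithms,
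with a weak simulator alone. It needs no contraction property, and its networks
have to approximate only the true solution.
\end{abstract}

\noindent\textbf{Keywords:} fully nonlinear PDEs, black-box simulators, oracle
inequalities, minimax lower bounds, defect correction

\section{Introduction}

Nonlinear parabolic partial differential equations (PDEs) in many variables
describe value functions in control and prices in finance. Neural networks can
be trained to solve them by minimizing a residual \citep{ss18} or by fitting a
probabilistic representation \citep{hje18,dpi}. Both approaches normally
presuppose that the coefficients are known. When the dynamics can only be
simulated, solving the PDE becomes a statistical problem. For a fully nonlinear
PDE this problem is delicate, because the Hessian enters the equation and has
to be recovered from noisy paths.

\citet{jopz} formalized this setting through two oracles. A weak simulator
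returns independent paths. A strong simulator can also run several initial
states with common noise. They proposed a value iteration in which three
networks are regressed on zeroth-order derivative (ZOD) targets, and they
bounded its error in a weighted second-order Sobolev norm. For $B$ samples, $N$
time steps and $p$ network parameters, put
\[
\varrho:=N^{-1}+\sqrt{p/B}.
\]
Apart from the approximation error, their bounds are of order $\varrho^{1/4}$
for the weak simulator and $\varrho^{1/2}$ for the strong one. These upper
bounds leave open what the true rates are, and whether common noise is really
needed to learn a Hessian efficiently.

We answer both questions. Our contributions, summarized in
Table~\ref{tab:rates}, are the following.
\begin{itemize}
\item We square both rates, with no change to the algorithm and no additional
assumption (Theorems~\ref{thm:one} and~\ref{thm:total}). The factor in front of
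the approximation error also drops from $\sqrt2$ to any number above one.

\item We prove that the new exponents are optimal (Theorem~\ref{thm:lower}). In
the worst case, every adaptive algorithm has error at least of order $Q^{-1/4}$
after $Q$ weak queries, and $Q^{-1/2}$ after $Q$ strong queries.

\item We show that the weak simulator attains $Q^{-1/2}$ as soon as the PDE is
stable (Theorem~\ref{thm:dc}). The method uses estimates of the coefficients
that have only \emph{constant} accuracy and are formed only along the sampled
paths. Their bias is removed geometrically fast by an iteration. Stability
follows from contraction for uniformly elliptic dynamics with bounded drift,
and it also holds for equations whose value iteration is not a contraction.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Setting & \citet{jopz} & This paper & Lower bound\\
\midrule
Weak simulator & $\varrho^{1/4}$ & $\varrho^{1/2}$ & $Q^{-1/4}$\\
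Strong simulator & $\varrho^{1/2}$ & $\varrho$ & $Q^{-1/2}$\\
Weak simulator, stable PDE & $\varrho^{1/4}$ & $\varrho$ & $Q^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Error in value, gradient and Hessian for smooth coefficients, omitting
the approximation error, constants and subpolynomial factors. Our upper bounds
are attained with $Q=B\cdot\mathrm{polylog}$ queries.}
\label{tab:rates}
\end{table}

\subsection*{Related Literature}

The closest work is \citet{jopz}. They remark that a localized analysis should
sharpen their bounds at the price of further assumptions. We use the classical
localization argument for the square loss \citep{bbm05,lrs15}, and we find that
no further assumption is needed. Localization does not improve the dependence
on $N$; that requires a separate comparison of discrete-time and
continuous-time norms. Our lower bounds use Le Cam's two-point method
\citep{tsy09}. They parallel the known limits of noisy zeroth-order oracles
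\citep{pt90}, and the benefit of common random numbers for finite differences
is classical \citep{lp94}.

\citet{mou25,mou26} showed that ellipticity makes model-free learning of value
functions comparable to regression. In particular, \citet{mou26} proves
localized oracle inequalities for drift-controlled diffusions by iterated least
squares. Those results concern convex classes and the first-order Sobolev norm,
with a discretization error of order one half. Theorem~\ref{thm:dc} controls
the Hessian, allows the nonlinearity to depend on it, and covers nonconvex
classes. \citet{lz26} prove Hessian estimates under diffusion marginals, which
we use to verify stability. \citet{zl26} apply these estimates to stochastic
residual methods. They evaluate the entire PDE operator, and their bounds
concern population losses.

Defect correction goes back to \citet{ste78} and earlier work. In reinforcement
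learning, \citet{osvi} use the same principle to correct an inaccurate model
with true transitions. Drift and diffusion estimates built from increments
appear in \citet{zhu24}, and the martingale view of temporal differences is
developed by \citet{jz22}. Our algorithm combines these three ideas.

Section~\ref{sec:setup} describes the problem and the ZOD method.
Section~\ref{sec:alg} presents the new algorithm, Section~\ref{sec:conv} states
the results, and Section~\ref{sec:conc} concludes. Sufficient conditions for
stability and all proofs are in the appendices.

\section{Problem Description and Preliminaries}\label{sec:setup}

Write $\cD v=(v,\nabla v,\nabla^2v)$ and $\cL v=a:\nabla^2v+b\cdot\nabla v$,
where $a=\sigma\sigma^\top$, and put $\cA=\partial_t+\cL$. We consider
\begin{equation}\label{eq:pde}
\cA v+f(t,x,\cD v)=0\quad\text{on }[0,T)\times\R^d,\qquad v(T,\cdot)=g .
\end{equation}
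The operator $\cL$ generates the diffusion
\begin{equation}\label{eq:sde}
\dd X_s=b(X_s)\,\dd s+\sqrt2\,\sigma(X_s)\,\dd W_s ,
\end{equation}
and $X^{t,x}$ denotes the solution started from $x$ at time $t$. The functions
$f$ and $g$ can be evaluated pointwise. The coefficients $b$ and $\sigma$ are
accessible only through one of the following oracles of \citet{jopz}.

\begin{cond}[Weak simulator]
A query $(t,x)$ returns a path with the law of $X^{t,x}$. Each query uses fresh
independent noise.
\end{cond}

\begin{cond}[Strong simulator]
A query $(t,x_1,\dots,x_k)$ returns $X^{t,x_1},\dots,X^{t,x_k}$, all driven by
one hidden Brownian motion. Each query uses a fresh independent Brownian
motion.
\end{cond}

Let $|\cdot|$ be the Euclidean or Frobenius norm and let $\wt x=1+|x|$. We
write $\psi\in C^{1,k}_p$ if $\psi$, $\partial_t\psi$ and the spatial
derivatives up to order $k$ are continuous and grow at most polynomially in
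$x$. The class $C^k_p$ is the time-independent analogue.
Assumptions~\ref{a:sde} and~\ref{a:net} hold throughout.

\begin{assumption}\label{a:sde}
Equation~\eqref{eq:sde} has a unique strong solution, $|b(x)|\le L_b\wt x$, and
$|\sigma|\le\sigma_0$. The initial state $X_0$ is a given point or, more
generally, can be sampled and satisfies $\|X_0\|_{L^r}\le c_0r^{q_0}$ for all
$r\ge2$.
\end{assumption}

Let $X$ be the solution started from $X_0$ at time zero. Fix $\beta>0$, and put
$h=T/N$, $t_j=jh$ and $h_j=he^{\beta t_j}$. Triplets carry the Euclidean norm
$|(v,G,H)|^2=\beta v^2+\beta|G|^2+|H|^2$. For a function $\psi$ with scalar,
vector, matrix or triplet values, define
\[
\|\psi\|^2=\E\int_0^Te^{\beta t}|\psi(t,X_t)|^2\dd t,\qquad
\|\psi\|_N^2=\sum_{j<N}h_j\,\E|\psi(t_j,X_{t_j})|^2 .
\]
On triplets, $\|\cdot\|$ is the norm $\|\cdot\|_{\beta,\mathrm{mix}}$ of
\citet{jopz}.

The hypothesis space
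$\cH=\{\varphi_\theta=(V_\theta,G_\theta,H_\theta):\theta\in\Theta\}$ consists
of triplets of multilayer perceptrons in $(t,x)$ with a fixed architecture. We
write $\cV=\{V_\theta:\theta\in\Theta\}$ for its scalar networks.

\begin{assumption}\label{a:net}
The activation is in $C^5_b(\R)$, and $\Theta\subset\R^p$ is compact.
\end{assumption}

Consequently, the networks and their $(t,x)$-derivatives up to order four are
bounded by some $\Lambda\ge1$. The derivatives of order at most two are also
Lipschitz in $\theta$, with a constant proportional to $\wt x$. After rescaling
$\theta$, we may assume that
\begin{equation}\label{eq:lip}
|\partial^\nu\varphi_\theta-\partial^\nu\varphi_{\theta'}|(t,x)
\le\wt x\,|\theta-\theta'|_\infty\quad(|\nu|\le2),
\qquad\Theta\subset[-R_\Theta,R_\Theta]^p,\quad R_\Theta\ge1 .
\end{equation}
Only the logarithm of $R_\Theta$ will appear. Constants $c$ and $q$ depend only
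on $T$, $\beta$ and the growth and smoothness constants in the assumptions in
force. Constants $C$ have the form $c(d\Lambda)^c$. All of them may change from
line to line.

\subsection{Value Iteration with Zeroth-Order Targets}

For a triplet $\varphi$, set $f_\varphi(t,x)=f(t,x,\varphi(t,x))$ and
\[
u_\varphi(t,x)=\E\Big[g(X^{t,x}_T)+\int_t^Tf_\varphi(s,X_s^{t,x})\,\dd s\Big],
\qquad \cS\varphi=\cD u_\varphi .
\]
The method of \citet{jopz} starts from $\bU_0\in\cH$ and learns
$\bU_n\approx\cS\bU_{n-1}$ from the discrete rewards
\[
R_j(x)=g(X_T^{t_j,x})+h\sum_{k=j}^{N-1}f_{\bU_{n-1}}(t_k,X_{t_k}^{t_j,x}).
\]
One sample consists of a path $X$, an independent $Z\sim\mathcal N(0,I_d)$, and
the rewards $R_j^0=R_j(X_{t_j})$ and $R_j^\pm=R_j(X_{t_j}\pm\epsilon Z)$
obtained from further queries. Here $\epsilon\in(0,1)$ is a bandwidth. The
one-point and multi-point targets are
\begin{align}
Y_j&=\Big(R_j^0,\ \frac Z\epsilon R_j^+,\
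\frac{ZZ^\top-I_d}{\epsilon^2}R_j^+\Big),\label{eq:Yw}\\
Y_j&=\Big(R_j^0,\ \frac Z{2\epsilon}(R_j^+-R_j^-),\
\frac{ZZ^\top-I_d}{2\epsilon^2}(R_j^++R_j^--2R_j^0)\Big).\label{eq:Ys}
\end{align}
The first entry may be read off the path $X$ itself. The last two entries
of~\eqref{eq:Ys} come from a single strong query. With $B$ fresh independent
samples, the update is
\begin{equation}\label{eq:erm}
\bU_n\in\arg\min_{\varphi\in\cH}\frac1B\sum_{i=1}^B\sum_{j<N}
\omega^i_je^{\beta t_j}\big|\varphi(t_j,X^i_{t_j})-Y^i_j\big|^2 .
\end{equation}
The loss analyzed by \citet{jopz} has $\omega^i_j=h$. We also allow the
\emph{single-time} weights $\omega^i_j=T\1\{j=J_i\}$, where the $J_i$ are
independent and uniform on $\{0,\dots,N-1\}$. This version resembles the random
time sampling in their experiments, and it costs $2B$ queries per iteration. As
in their analysis, all empirical minimizers are exact and measurably selected.

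\section{The Defect-Correction Algorithm}\label{sec:alg}

For $V\in\cV$, define the residual and the terminal mismatch by
\[
r_V=\cA V+f(\cdot,\cD V),\qquad
e_V=\big(V(T,\cdot)-g,\ \nabla V(T,\cdot)-\nabla g\big),
\]
and set $\Res(V)^2=\|r_V\|^2+\E|e_V(X_T)|^2$. With known coefficients one could
minimize $\Res$ directly. A weak simulator offers two imperfect substitutes for
$r_V$.

\subsection{Two Estimators of the Residual}

Draw $B$ independent paths $X^1,\dots,X^B$. The first substitute is the
temporal difference
\[
D_V(i,j)=\frac{V(t_{j+1},X^i_{t_{j+1}})-V(t_j,X^i_{t_j})}h
+f\big(t_j,X^i_{t_j},\cD V(t_j,X^i_{t_j})\big).
\]
It is nearly unbiased. However, its variance is of order $N$ and depends on
$V$, so its mean square has the wrong minimizer.

The second substitute uses rough coefficients. Choose an integer $N_0\le N$,
put $\tau=h\lfloor N/N_0\rfloor$, and cut $[0,T)$ at the multiples of $\tau$.
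This gives at most $2N_0$ blocks. For each path and each block, let $x$ be the
state at the start of the block. Make $m=N_0^2$ weak queries at $(0,x)$, record
their increments $\zeta_1,\dots,\zeta_m$ over $[0,\tau]$, and set
\[
\hat b=\frac1{m\tau}\sum_{k=1}^m\zeta_k,\qquad
\hat a=\frac1{2m\tau}\sum_{k=1}^m\zeta_k\zeta_k^\top .
\]
At every point $(t_j,X^i_{t_j})$ of that block, let
$\hat\cL=\hat a:\nabla^2+\hat b\cdot\nabla$ and
\[
\hat r_V(i,j)=\big(\partial_tV+\hat\cL V+f(\cdot,\cD V)\big)(t_j,X^i_{t_j}).
\]
We will take $N_0$ polylogarithmic, so the error of $\hat r_V$ is far larger
than the target accuracy.

\subsection{Loss Function Design}

We use the temporal difference at the current iterate, where its variance does
not affect the minimization. We use the rough coefficients only to predict how
the residual \emph{changes} when the network changes. For arrays indexed by
$(i,j)$, let
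$\langle\psi,\psi'\rangle_B=\frac1B\sum_i\sum_{j<N}h_j\psi(i,j)\cdot\psi'(i,j)$,
with norm $\|\cdot\|_B$. Let $\hat e_V$ be $e_V$ with $\nabla g$ replaced by
forward differences of step $1/B$. Starting from any $V_0\in\cV$, iterate
\begin{equation}\label{eq:dc}
V_{n+1}\in\arg\min_{V\in\cV}\
\big\|D_{V_n}+\hat r_V-\hat r_{V_n}\big\|_B^2
+\frac1B\sum_{i=1}^B|\hat e_V(X^i_T)|^2 .
\end{equation}
The coefficient error enters~\eqref{eq:dc} only through $(\hat\cL-\cL)(V-V_n)$.
It therefore affects the speed of the iteration and not the order of its final
error. All iterations reuse the same data, so the total number of weak queries
is at most $B(1+2N_0^3)$. Unlike~\eqref{eq:erm}, this method differentiates the
network. It requires no derivative of $b$, $\sigma$, $f$ or $g$ to evaluate the
loss.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Sharp Rates for the Zeroth-Order Method}

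The next three assumptions are implied by those of \citet{jopz}. The last one
is used only with the strong simulator.\footnote{For the strong simulator they
assume $b,\sigma\in C^5_b$ and $f_\varphi\in C_p^{1,5}$. We read the latter as
including the mixed derivatives, which their discretization estimate also
uses.}

\begin{assumption}\label{a:reg}
Uniformly in $\varphi\in\cH$, we have $f_\varphi\in C_p^{1,2}$ and
$u_\varphi\in C^{1,4}_p$.
\end{assumption}

\begin{assumption}[Contraction]\label{a:con}
Equation~\eqref{eq:pde} has a solution $v^*$, with $\bu^*=\cD v^*$. There is
$\gamma<1$ such that $\|\cS\varphi-\bu^*\|\le\gamma\|\varphi-\bu^*\|<\infty$
for every bounded triplet $\varphi$ with $u_\varphi\in C_p^{1,2}$.
\end{assumption}

\begin{assumption}\label{a:str}
The coefficients $b,\sigma$ have bounded continuous derivatives of orders one
to three. The functions $\nabla^kf_\varphi$, $k\le4$, and
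$\nabla^k\partial_tf_\varphi$, $k\le2$, are continuous and have polynomial
growth, uniformly in $\varphi\in\cH$.
\end{assumption}

\begin{theorem}\label{thm:one}
Let Assumption~\ref{a:reg} hold, let $\epsilon,\delta,\kappa\in(0,1)$, and put
$\ell=8+\log(R_\Theta B/\delta)$. With probability at least $1-\delta$, the
minimizer~\eqref{eq:erm} satisfies
\[
\|\bU_n-\cS\bU_{n-1}\|\le(1+\kappa)\inf_{\varphi\in\cH}\|\varphi-\cS\bU_{n-1}\|
+\frac C\kappa\,\mathcal E(\delta),
\]
where $\mathcal E(\delta)$ is as follows.
\begin{enumerate}[(a)]
\item With the weak simulator and the targets~\eqref{eq:Yw},
\[
\mathcal E(\delta)=\frac1{N\epsilon^2}+\epsilon^2
+\frac{\ell^q}{\epsilon^2}\sqrt{\frac pB}.
\]
\item With the strong simulator, the targets~\eqref{eq:Ys} and
Assumption~\ref{a:str},
\[
\mathcal E(\delta)=\frac1N+\epsilon^2
+\min\Big\{\frac{\ell^q}{\epsilon^2},\,e^{c\sqrt\ell}\Big\}\sqrt{\frac pB}.
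\]
\end{enumerate}
\end{theorem}

The three terms are the discretization error, the ZOD bias and the statistical
error. For the \emph{squared} one-step error, Theorem~\ref{thm:one} gives
$N^{-2}$ and $B^{-1}$ wherever \citet{jopz} have $N^{-1}$ and $B^{-1/2}$. They
measure the approximation error against a smoothed version of $\cS\bU_{n-1}$.
The two versions differ by at most $C\epsilon^2$, so the theorem holds for
either.

\begin{theorem}\label{thm:total}
In either case of Theorem~\ref{thm:one}, let Assumption~\ref{a:con} hold as
well. Then, with probability at least $1-\delta$,
\[
\|\bU_n-\bu^*\|\le\gamma^n\|\bU_0-\bu^*\|
+(1+\kappa)\sum_{k=1}^n\gamma^{n-k}\inf_{\varphi\in\cH}\|\varphi-\cS\bU_{k-1}\|
+\frac{C\,\mathcal E(\delta/n)}{\kappa(1-\gamma)} .
\]
\end{theorem}

The choices $\epsilon=\varrho^{1/4}$ in case (a) and $\epsilon\le\varrho^{1/2}$
in case (b) give the first two rows of Table~\ref{tab:rates}. Take single-time
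weights, $N\ge\sqrt B$, and $n$ of order $\log B$. After $Q=2nB$ queries, the
error beyond the approximation term is then $Q^{-1/4+o(1)}$ in case (a) and
$Q^{-1/2+o(1)}$ in case (b).

\subsection{Lower Bounds}

In the next theorem, an algorithm may randomize, choose its queries adaptively,
observe entire continuous paths, and return any triplet $\hat\bU$. It may also
know $f$, $g$, $\sigma$ and the law of $X_0$.

\begin{theorem}\label{thm:lower}
Let $T=1$. Let $\cH$ have the activation $\sin$, one hidden layer of width
four, and weights and biases in $[-3,3]$. There is $c>0$, depending only on
$\beta$, such that the following hold for every $Q\ge1$.
\begin{enumerate}[(a)]
\item There are two problems with $d=2$ that satisfy
Assumptions~\ref{a:sde}--\ref{a:str} and have
$\inf_\cH\|\varphi-\bu^*\|=0$. Every algorithm that makes at most $Q$ weak
queries satisfies $\mathbb P(\|\hat\bU-\bu^*\|\ge cQ^{-1/4})\ge1/4$ on at least
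one of them.
\item There are two problems with $d=1$ that satisfy
Assumptions~\ref{a:sde}--\ref{a:str}, and also Assumptions~\ref{a:lip}
and~\ref{a:stab} below, and have
$\inf_\cH\|\varphi-\bu^*\|+\inf_\cV\Res(V)=O(1/Q)$. Every algorithm that makes
at most $Q$ strong queries satisfies
$\mathbb P(\|\hat\bU-\bu^*\|\ge cQ^{-1/2})\ge1/4$ on at least one of them.
\end{enumerate}
In both cases $\gamma=0$, and the constants in the assumptions do not depend
on $Q$.
\end{theorem}

Hence the statistical exponents in Theorem~\ref{thm:total} cannot be improved.
Moreover, the strong-simulator bound applies to the problems in (a), so the two
simulators have different minimax rates on the same class.

\subsection{The Optimal Rate with a Weak Simulator for Stable Equations}

In the problems of Theorem~\ref{thm:lower}(a), the Hessian must be learned in a
direction that the diffusion does not explore. We now exclude this by a
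stability condition. Assumptions~\ref{a:reg}--\ref{a:str} are not used in this
subsection.

\begin{assumption}\label{a:lip}
The coefficients $a$ and $b$ are Lipschitz, and $g\in C^2_p$. The function
$f(t,x,z)$ is locally Lipschitz, and $f$ and its local Lipschitz constant grow
polynomially in $(x,z)$. We put $\alpha=1$ if, in addition, $a$, $b$ and $f$
are $C^2$ with polynomially growing derivatives, and $\alpha=1/2$ otherwise.
\end{assumption}

\begin{assumption}[Stability]\label{a:stab}
Equation~\eqref{eq:pde} has a solution $v^*$, with $\bu^*=\cD v^*$, and there
is $M\ge1$ such that $\|\cD V-\bu^*\|\le M\Res(V)$ for all $V\in\cV$.
\end{assumption}

Appendix~\ref{app:stab} gives two sufficient conditions. The first is
contraction together with uniform ellipticity and a bounded drift. The second
covers stationary Langevin dynamics and gives a dimension-free $M$. For these
dynamics, \citet{jopz} prove contraction when the Lipschitz constant of $f$ in
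the Hessian is below $1/\sqrt{12}$. Stability holds when it is below $1$, and
also for certain $f$ with an arbitrarily large constant.

\begin{theorem}\label{thm:dc}
Let Assumptions~\ref{a:lip} and~\ref{a:stab} hold, let $\delta\in(0,1)$, and
put $\ell=8+\log(R_\Theta BN/\delta)$. There are $C$ and $q$ with the following
property. If $CM^2\ell^q\le N_0\le N$, then with probability at least
$1-\delta$ the iterates~\eqref{eq:dc} satisfy, for all $n\ge0$,
\[
\|\cD V_n-\bu^*\|\le M\bigg[2^{-n}\Res(V_0)+11\inf_{V\in\cV}\Res(V)
+C\ell^q\Big(\frac1{N^\alpha}+\sqrt{\frac pB}\Big)\bigg].
\]
\end{theorem}

The smallest admissible $N_0$ leads to $Q\le CM^6\ell^qB$ weak queries. Taking
$N=B$ then gives the rate $Q^{-1/2}$ up to logarithms. By
Theorem~\ref{thm:lower}(b), even a strong simulator cannot do better. There is
no bandwidth and no smoothing bias. The approximation term is the best residual
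that a solver with known coefficients could reach in $\cV$. It is small when a
single network approximates $v^*$, its derivatives and its terminal data,
whereas Theorem~\ref{thm:total} requires $\cH$ to approximate every
intermediate target $\cS\bU_{k-1}$.

\section{Concluding Remarks}\label{sec:conc}

Under the assumptions of \citet{jopz}, statistical accuracy $\varepsilon$ in
the value, gradient and Hessian costs $\varepsilon^{-4+o(1)}$ weak queries or
$\varepsilon^{-2+o(1)}$ strong queries. For stable equations it costs
$\varepsilon^{-2+o(1)}$ queries of either kind. These optimality statements
concern the number of queries for a fixed network class. We do not claim
optimality in $N$, $p$ or $d$, and we do not analyze the cost of solving the
nonconvex least-squares problems.

\appendix

\section{Sufficient Conditions for Assumption~\ref{a:stab}}\label{app:stab}

\begin{proposition}\label{prop:stab}
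Under Assumption~\ref{a:lip}, each of the following implies
Assumption~\ref{a:stab}.
\begin{enumerate}[(i)]
\item The matrix $a$ is uniformly elliptic, $b$ is bounded,
Assumption~\ref{a:con} holds, and $u_{\cD V}\in C_p^{1,2}$ for all $V\in\cV$.
\item We have $\sigma=I_d$ and $b\in C^1$, and \eqref{eq:pde} has a solution
$v^*\in C_p^{1,2}$. Each $X_t$ has a positive density $\pi_t$ such that
$\nabla\log\pi_t$ and $\nabla^2\log\pi_t$ are continuous with polynomial
growth, uniformly in $t$, and
\[
y^\top(2\nabla b-\nabla^2\log\pi_t)y\le k|y|^2\qquad(y\in\R^d).
\]
There are $\bar\mu,L_1\ge0$ and $L_2\in[0,1)$ such that
$\bar\mu|\nabla\log\pi_t|\le L_1$ and, for all $(t,x)$, $z=(v,G,H)$ and
$z'=(v',G',H')$, some $\mu\in[0,\bar\mu]$ satisfies
\[
|f(t,x,z)-f(t,x,z')-\mu\operatorname{tr}(H-H')|
\le L_1(|v-v'|+|G-G'|)+L_2|H-H'|.
\]
\end{enumerate}
In case (ii), $M$ depends only on $T,\beta,k,\bar\mu,L_1,L_2$.
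\end{proposition}

\begin{proof}
(i) We use the following result of \citet[Theorems 3.6 and 4.9 and Proposition
5.1]{lz26}. If $a$ is bounded, Lipschitz and uniformly elliptic and $b$ is
bounded, then for every initial law there is $M_0<\infty$ such that
\[
\|\cD w\|^2\le M_0^2\Big(\|\cA w\|^2+\E\big[(w^2+|\nabla w|^2)(T,X_T)\big]\Big)
\qquad\text{for all }w\in C_p^{1,2}.
\]
For $w=V-u_{\cD V}$ we have $\cA w=r_V$ and $w(T,\cdot)=V(T,\cdot)-g$. Hence
\[
\|\cD V-\bu^*\|\le\|\cD w\|+\|\cS\cD V-\bu^*\|
\le M_0\Res(V)+\gamma\|\cD V-\bu^*\|,
\]
and any $M\ge\max\{1,M_0/(1-\gamma)\}$ works.

(ii) The argument refines the Bochner computation of
\citet[Appendix A]{jopz}. Testing against a Laplacian is standard under Cordes
conditions \citep{ss16}. Different values of $\beta$ give equivalent norms, so
we may take $\beta$ large. Put
$\Delta_\pi=\Delta+\nabla\log\pi_t\cdot\nabla$. Expectations below are taken at
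$(t,X_t)$.

Suppose first that $w,\nabla w\in C_p^{1,2}$. It\^o's formula and integration
by parts against $\pi_t$ give
\begin{align*}
\tfrac{\dd}{\dd t}\E|\nabla w|^2
&=2\E|\nabla^2w|^2-2\E[\nabla w^\top\nabla b\,\nabla w]
-2\E[\cA w\,\Delta_\pi w],\\
\E(\Delta_\pi w)^2
&=\E|\nabla^2w|^2-\E[\nabla w^\top\nabla^2\log\pi_t\,\nabla w].
\end{align*}
Combine these identities and integrate against $e^{\beta t}$. With
$\langle\cdot,\cdot\rangle$ denoting the inner product of $\|\cdot\|$, we
obtain
\begin{equation}\label{eq:en1}
\|\nabla^2w\|^2+(\beta-k)\|\nabla w\|^2
\le2\langle\cA w,\Delta_\pi w\rangle-\|\Delta_\pi w\|^2
+e^{\beta T}\E|\nabla w(T,X_T)|^2 .
\end{equation}
Mollification in $x$ and dominated convergence extend~\eqref{eq:en1} to all
$w\in C_p^{1,2}$. In the same way, $\frac{\dd}{\dd t}\E w^2\ge2\E[w\cA w]$
yields
\begin{equation}\label{eq:en2}
\tfrac\beta2\|w\|^2\le\tfrac2\beta\|\cA w\|^2+e^{\beta T}\E\,w(T,X_T)^2 .
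\end{equation}

Now take $w=V-v^*$. At each point, $\cA w=-\mu\Delta_\pi w+F$ with
$\mu\in[0,\bar\mu]$ and
\[
|F|\le\bar F:=|r_V|+2L_1(|w|+|\nabla w|)+L_2|\nabla^2w| .
\]
For $\beta\ge2\bar\mu$ it follows that
\[
2\cA w\,\Delta_\pi w-(\Delta_\pi w)^2+\tfrac2\beta(\cA w)^2
\le\big(\tfrac{4\mu^2}\beta-2\mu\big)(\Delta_\pi w)^2+\big(1+\tfrac4\beta\big)F^2
\le\big(1+\tfrac4\beta\big)\bar F^2 .
\]
Adding \eqref{eq:en1} and \eqref{eq:en2} therefore gives
\[
\|\nabla^2w\|^2+(\beta-k)\|\nabla w\|^2+\tfrac\beta2\|w\|^2
\le\big(1+\tfrac4\beta\big)\|\bar F\|^2+e^{\beta T}\E|e_V(X_T)|^2 .
\]
By convexity,
$\bar F^2\le L_2|\nabla^2w|^2+\frac3{1-L_2}(r_V^2+4L_1^2w^2+4L_1^2|\nabla w|^2)$.
Since $L_2<1$, for large $\beta$ the terms in $w$ are absorbed by the left side
with a positive margin.
\end{proof}

A stationary Langevin diffusion with potential $U$ has
$b=\nabla\log\pi=-\nabla U$, and the curvature condition in (ii) reads
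$\nabla^2U\succeq-kI_d$. To see that contraction is not needed, take $d=1$,
$U=\sqrt{1+x^2}$, $g=0$ and $f=\mu H$ with $\mu>1$. Then (ii) holds with
$v^*=0$. Let $w_l=\chi(t,x)\sin(lx)$, where
$0\ne\chi\in C_c^\infty((0,T)\times\R)$, and let $\varphi_l=(0,0,-\cA w_l/\mu)$.
Then $\cS\varphi_l=\cD w_l$, and $\|\cS\varphi_l\|/\|\varphi_l\|\to\mu$ as
$l\to\infty$. So Assumption~\ref{a:con} fails for every $\beta$.

\section{Proof of Statements}

\subsection{Two Auxiliary Lemmas}

The Burkholder--Davis--Gundy inequality, whose constant is of order $\sqrt r$,
and Gr\"onwall's lemma give, for $r\ge2$ and $s\le t$,
\begin{equation}\label{eq:mom}
\Big\|\sup_{s\le u\le t}|X_u^{s,x}-x|\Big\|_{L^r}\le C\sqrt{r(t-s)}\,\wt x,
\qquad\Big\|\sup_{t\le T}|X_t|\Big\|_{L^r}\le Cr^q .
\end{equation}
The first lemma is a standard localized deviation bound, adapted to unbounded
envelopes. We write $\mathbb P_B$ for the average over $B$ independent samples.

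\begin{lemma}\label{lem:loc}
Let $A_\vartheta$, $\Sigma_\vartheta$ and $F$ be functions of one sample, where
$\vartheta$ ranges over a subset of $[-R_\Theta,R_\Theta]^k$. Suppose that
\[
|A_\vartheta|\le F,\quad0\le\Sigma_\vartheta\le F,\quad
A_\vartheta^2\le F\Sigma_\vartheta,\quad
|A_\vartheta-A_{\vartheta'}|\le F|\vartheta-\vartheta'|_\infty .
\]
Let $\ell\ge8+\log(R_\Theta B/\delta)$, and let $K\ge e^{\ell/r}\|F\|_{L^r}$
for some $r\ge2$. With probability at least $1-\delta$, for all $\vartheta$ and
all $\kappa\in(0,1]$,
\[
|\mathbb P_BA_\vartheta-\E A_\vartheta|
\le\kappa\,\E\Sigma_\vartheta+\frac{cKk\ell}{\kappa B}.
\]
\end{lemma}

\begin{proof}
For $i=0,1,2$ we have $\E[F^i\1\{F>K\}]\le K^{i-r}\E F^r\le K^ie^{-\ell}$. Put
$A'_\vartheta=A_\vartheta\1\{F\le K\}$. With probability at least $1-\delta/2$,
every sample has $F\le K$, and then
$\mathbb P_BA_\vartheta=\mathbb P_BA'_\vartheta$ for all $\vartheta$. Moreover,
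\begin{equation}\label{eq:trunc}
|\E A_\vartheta-\E A'_\vartheta|\le K/B,\qquad
\E(A'_\vartheta)^2\le K\,\E\Sigma_\vartheta+K^2/B .
\end{equation}
The index set has a $1/B$-net with at most $(3R_\Theta B)^k$ points. By
Bernstein's inequality, with probability at least
$1-2(3R_\Theta B)^ke^{-k\ell}\ge1-\delta/2$, all points of the net satisfy
\[
|\mathbb P_BA'_\vartheta-\E A'_\vartheta|
\le c\|A'_\vartheta\|_{L^2}\sqrt{k\ell/B}+cKk\ell/B .
\]
Moving $\vartheta$ to the net changes $A'_\vartheta$ by at most $K/B$
pointwise. So this bound holds for every $\vartheta$, with a larger $c$. Insert
\eqref{eq:trunc} and use $\sqrt{xy}\le\kappa x+y/\kappa$.
\end{proof}

Call $\psi$ \emph{$(K,\alpha)$-regular}, where $\alpha\in\{1/2,1\}$, if
$|\psi(s,x)|\le K\wt x^q$ and, for $s\le t$,
\begin{align*}
\|\psi(t,X_t^{s,x})-\psi(s,x)\|_{L^2}&\le K(t-s)^{1/2}\wt x^q,\\
|\E\psi(t,X_t^{s,x})-\psi(s,x)|&\le K(t-s)^\alpha\wt x^q .
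\end{align*}
If $\psi\in C_p^{1,2}$ with bounds $K\wt x^q$, then $\psi$ is $(CK,1)$-regular
by It\^o's formula and~\eqref{eq:mom}. If $\psi$ and its local Lipschitz
constant are bounded by $K\wt x^q$, then $\psi$ is $(CK,1/2)$-regular
by~\eqref{eq:mom}.

A Riemann-sum estimate for $\|\psi\|^2$ costs $\sqrt h$ in the norm. The next
lemma reduces this cost to $h$ for smooth $\psi$. The reason is that
$\psi(t,X_t)$ is a martingale up to a drift, so its $L^2$ norm is almost
increasing.

\begin{lemma}\label{lem:grid}
If $\psi$ is $(K,\alpha)$-regular and $\kappa\in(0,1]$, then
\[
\|\psi\|_N\le\|\psi\|+CKh^\alpha,\qquad
\|\psi\|\le(1+\kappa)\|\psi\|_N+CKh^\alpha/\kappa .
\]
\end{lemma}

\begin{proof}
Let $\nu(t)=e^{\beta t/2}\|\psi(t,X_t)\|_{L^2}$, so that $\nu\le CK$. By the
Markov property and conditional Jensen's inequality, for $s\le t$,
\begin{equation}\label{eq:nu}
\nu(s)\le\nu(t)+CK(t-s)^\alpha,\qquad\nu(t)\le\nu(s)+CK(t-s)^{1/2}.
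\end{equation}
For $t\in[t_j,t_{j+1}]$, the first inequality gives
$\nu(t_j)-CKh^\alpha\le\nu(t)\le\nu(t_{j+1})+CKh^\alpha$. Minkowski's
inequality in $L^2(0,T)$ now proves the first claim, and also shows that
\[
\|\psi\|\le\big(\|\psi\|_N^2+h\nu(T)^2\big)^{1/2}+CKh^\alpha .
\]
Let $k=\lceil1/\kappa\rceil$. If $k\le N$, square the second inequality
in~\eqref{eq:nu} with $t=T$ and average over $s=t_{N-1},\dots,t_{N-k}$. This
gives
\[
h\nu(T)^2\le\tfrac2k\|\psi\|_N^2+CK^2kh^2 .
\]
If $k>N$, the same bound holds because $kh>T$ and $\nu(T)\le CK$. The second
claim follows, since $\sqrt{1+2\kappa}\le1+\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Condition on $\bU=\bU_{n-1}$ and write $u=u_\bU$. Put $\lambda=\epsilon^{-2}$
in case (a) and $\lambda=1$ in case (b).

\paragraph{Step 1: moments of the targets.}
Polynomial growth and \eqref{eq:mom} give $\|R_j(x)\|_{L^r}\le Cr^q\wt x^q$.
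Hence, in both cases,
\begin{equation}\label{eq:Ym1}
\|Y_j\|_{L^r}\le C\epsilon^{-2}r^q\qquad(r\ge2).
\end{equation}

In case (b), the map $x\mapsto X_s^{t,x}$ has a $C^2$ version whose derivatives
solve the differentiated equations \citep[Section 4.6]{kun90}. By It\^o's
formula, the drift and diffusion coefficients of
$\Xi_s=1+|\nabla_xX_s^{t,x}|^4+|\nabla_x^2X_s^{t,x}|^2$ are bounded by
$c\,\Xi_s$. The drift of $\Xi_s^r$ is thus at most $cr^2\Xi_s^r$, and
Gr\"onwall's lemma gives $\|\Xi_s\|_{L^r}\le Ce^{cr}$. By the chain rule and
H\"older's inequality, every $\phi\in C^2$ with $|\cD\phi|\le C\wt x^q$
satisfies
\begin{equation}\label{eq:flow}
\big\|\nabla_x^k[\phi(X_s^{t,x})]\big\|_{L^r}\le Ce^{cr}\wt x^q
\qquad(k\le2).
\end{equation}
This applies to $g=u(T,\cdot)$ and to $f_\bU(s,\cdot)$, so the same bound holds
for $\nabla^kR_j(x)$. Taylor's formula gives
\begin{align*}
R_j^+-R_j^-&=\epsilon\int_{-1}^1Z\cdot\nabla R_j(X_{t_j}+s\epsilon Z)\,\dd s,\\
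R_j^++R_j^--2R_j^0
&=\epsilon^2\int_{-1}^1(1-|s|)\,Z^\top\nabla^2R_j(X_{t_j}+s\epsilon Z)Z\,\dd s .
\end{align*}
Conditioning on $(X_{t_j},Z)$, we obtain in case (b), as in \citet{jopz},
\begin{equation}\label{eq:Ym2}
\|Y_j\|_{L^r}\le Ce^{cr}\qquad(r\ge2).
\end{equation}

\paragraph{Step 2: the regression function.}
For $\phi$ of polynomial growth, let
\[
\cD^\epsilon\phi(x)=\Big(\phi(x),\ \epsilon^{-1}\E[Z\phi(x+\epsilon Z)],\
\epsilon^{-2}\E[(ZZ^\top-I_d)\phi(x+\epsilon Z)]\Big).
\]
If $\phi\in C^2_p$, Gaussian integration by parts identifies the last two
entries with $\E\nabla\phi(x+\epsilon Z)$ and $\E\nabla^2\phi(x+\epsilon Z)$.
Therefore
\begin{equation}\label{eq:De}
\begin{aligned}
|\phi|\le K\wt x^q&\ \Longrightarrow\
|\cD^\epsilon\phi|\le CK\epsilon^{-2}\wt x^q,\\
|\cD\phi|\le K\wt x^q&\ \Longrightarrow\ |\cD^\epsilon\phi|\le CK\wt x^q .
\end{aligned}
\end{equation}
Since $u\in C_p^{1,4}$ and $\E Z=0$, a second-order Taylor expansion of
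$\nabla u$ and $\nabla^2u$ gives
\begin{equation}\label{eq:bias}
\|\cD^\epsilon u-\cS\bU\|\le C\epsilon^2 .
\end{equation}

The operator $\cD^\epsilon$ commutes with $\partial_t$ and $\nabla$. Apply
\eqref{eq:De} to $u$, $\partial_tu$, $\nabla u$ and $\nabla^2u$, using the
first line in case (a) and the second in case (b). The second line is available
because $\partial_tu=-\cL u-f_\bU$ has two spatial derivatives of polynomial
growth in case (b). We conclude that
\begin{equation}\label{eq:regular}
\varphi-\cD^\epsilon u\ \text{ is $(C\lambda,1)$-regular for every }
\varphi\in\cH .
\end{equation}

Let $\tilde u_j(x)=\E R_j(x)$. In both cases, the symmetry of $Z$ gives
\[
\bar Y(t_j,x):=\E[Y_j\mid X_{t_j}=x]=\cD^\epsilon\tilde u_j(x).
\]
By Dynkin's formula,
\[
\tilde u_j(x)-u(t_j,x)=-\sum_{k=j}^{N-1}\int_{t_k}^{t_{k+1}}(t_{k+1}-s)\,
\E\big[\cA f_\bU(s,X_s^{t_j,x})\big]\,\dd s .
\]
This is bounded by $Ch\wt x^q$. In case (b) we have
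$\cA f_\bU(s,\cdot)\in C_p^2$ uniformly in $s$, so by~\eqref{eq:flow} its first
two derivatives obey the same bound. Hence \eqref{eq:De} yields
\begin{equation}\label{eq:inner}
\|\bar Y-\cD^\epsilon u\|_N\le C\lambda h .
\end{equation}

\paragraph{Step 3: localization.}
Let $\varphi^\circ$ minimize $\|\varphi-\cS\bU\|$ over $\cH$. With all networks
evaluated at $(t_j,X_{t_j})$, set
\begin{gather*}
A_\theta=\sum_j\omega_je^{\beta t_j}
\big(|\varphi_\theta-Y_j|^2-|\varphi^\circ-Y_j|^2\big),\qquad
\Sigma_\theta=\sum_j\omega_je^{\beta t_j}|\varphi_\theta-\varphi^\circ|^2,\\
F=C\sum_j\omega_j\big(\wt{X_{t_j}}^2+|Y_j|^2\big).
\end{gather*}
The hypotheses of Lemma~\ref{lem:loc} follow from the boundedness of the
networks, \eqref{eq:lip} and the Cauchy--Schwarz inequality. Both choices of
weights are independent of the paths and targets, and satisfy
$\sum_j\omega_j=T$ and $\E\omega_j=h$. Conditioning on the weights, we get
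\[
\|F\|_{L^r}\le C\max_j\big(\|\wt{X_{t_j}}\|_{L^{2r}}^2+\|Y_j\|_{L^{2r}}^2\big).
\]
By \eqref{eq:Ym1} with $r=\ell$, we may take $K=C\epsilon^{-4}\ell^q$. In case
(b), by \eqref{eq:Ym2} with $r=\sqrt\ell$, we may also take
$K=Ce^{c\sqrt\ell}$, and we use the smaller value.

Write $\bU_n=\varphi_{\hat\theta}$, $x=\|\bU_n-\bar Y\|_N$ and
$y=\|\varphi^\circ-\bar Y\|_N$. At $\theta=\hat\theta$ we have
$\mathbb P_BA_\theta\le0$, $\E A_\theta=x^2-y^2$ and
$\E\Sigma_\theta\le2x^2+2y^2$. On the event of Lemma~\ref{lem:loc},
\[
x^2-y^2\le2\kappa(x^2+y^2)+\frac{cKp\ell}{\kappa B}.
\]
For $\kappa\le1/4$ this gives $x\le(1+4\kappa)y+c\sqrt{Kp\ell/(\kappa B)}$.

\paragraph{Step 4: return to continuous time.}
By Lemma~\ref{lem:grid} and \eqref{eq:bias}--\eqref{eq:inner},
\begin{align*}
\|\bU_n-\cS\bU\|&\le(1+\kappa)x+C\lambda h/\kappa+C\epsilon^2,\\
y&\le\|\varphi^\circ-\cS\bU\|+C\lambda h+C\epsilon^2 .
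\end{align*}
Combine these bounds with Step 3. Since $(1+\kappa)(1+4\kappa)\le1+6\kappa$,
replacing $\kappa$ by $\kappa/6$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:total}}

Assumption~\ref{a:con} gives
$\|\bU_k-\bu^*\|\le\|\bU_k-\cS\bU_{k-1}\|+\gamma\|\bU_{k-1}-\bu^*\|$. For
$k=1,\dots,n$, apply Theorem~\ref{thm:one} conditionally on the earlier
samples, with $\delta/n$ in place of $\delta$. A union bound and induction on
$k$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{A family of solutions.}
For $y\in\R$ and $s=1-t$, put
\begin{gather*}
u_0=\sin(y+s)-\cos(y+s)+\cos y,\qquad u_1=\sin(y+s)-\sin y,\\
f_0=2\sin(y+s)+\cos y .
\end{gather*}
Direct differentiation gives $(\partial_t+\partial_{yy})u_0+f_0=0$ and
$(\partial_t+\partial_{yy})u_1+\partial_yu_0=0$, with $u_0(1,y)=\sin y$ and
$u_1(1,y)=0$. For $|\mu|\le2$, define
\[
w(t,y;\mu)=\E\Big[\sin(y+\mu s+\sqrt2W_s)
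+\int_0^sf_0(t+r,y+\mu r+\sqrt2W_r)\,\dd r\Big].
\]
This function is smooth, and each of its derivatives in $(t,y,\mu)$ is bounded.
It solves $(\partial_t+\partial_{yy}+\mu\partial_y)w+f_0=0$ with terminal value
$\sin y$. Uniqueness of bounded solutions gives $w(\cdot\,;0)=u_0$ and
$\partial_\mu w(\cdot\,;0)=u_1$.

All problems below have $f=f_0(t,y)$ and $g=\sin y$, where $y$ is the last
coordinate of $x$. Since $f$ does not depend on the solution,
$\cS\varphi=\bu^*$ for every $\varphi$, and $\gamma=0$.

\paragraph{Reduction to testing.}
Let $\|\cdot\|_*$ be the Lebesgue $L^2$ norm over
$(t,y)\in[\frac12,1]\times[-1,1]$, taken on $\{x_1=0\}$ when $d=2$. In every
problem below, the density of the last coordinate of $X_t$ is bounded below on
this rectangle, so $\|\cdot\|\ge c\|\cdot\|_*$.

Suppose that two problems, with solution triplets $\bu^\pm$, have answer laws
at Kullback--Leibler divergence at most $1/(2Q)$ for every possible query. By
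the chain rule, the laws of the entire record of an algorithm have divergence
at most $1/2$. By Pinsker's inequality, their total variation distance is at
most $1/2$. So every test errs with probability at least $1/4$ on one of the
two problems. Apply this to the test that selects the triplet $\bu^\pm$ nearer
to $\hat\bU$ in $\|\cdot\|_*$. On one of the problems we obtain
\begin{equation}\label{eq:lecam}
\mathbb P\big(\|\hat\bU-\bu^*\|\ge\tfrac c2\|\bu^+-\bu^-\|_*\big)\ge\tfrac14 .
\end{equation}
By Girsanov's theorem, the laws of $\mu r+\sqrt2W_r$ and $-\mu r+\sqrt2W_r$ on
an interval of length at most one have divergence at most $\mu^2$.

\paragraph{Part (a).}
Let $x=(x_1,y)$, $X_0=0$ and $\sigma=\operatorname{diag}(0,1)$. With
$\varsigma=(8Q)^{-1/8}$, take
\[
b^\pm(x)=\big(0,\pm\mu(x_1)\big),\qquad
\mu(x_1)=\varsigma^4\big(1-\cos(x_1/\varsigma)\big).
\]
The solutions are $v^\pm=w(t,y;\pm\mu(x_1))$. The function $\mu$ and its first
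four derivatives are bounded by $2$, so Assumptions~\ref{a:sde}--\ref{a:str}
hold uniformly in $Q$. The process $X$ stays on $\{x_1=0\}$, where
$\mu=\mu'=0$ and $\mu''=\varsigma^2$. On this set,
\[
\bu^\pm=\Big(u_0,\ (0,\partial_yu_0),\
\operatorname{diag}(\pm\varsigma^2u_1,\ \partial_{yy}u_0)\Big).
\]
Every entry is a combination of $\sin(y+s)$, $\cos(y+s)$, $\sin y$ and $\cos y$
with coefficients in $[-1,1]$. Hence $\inf_\cH\|\varphi-\bu^\pm\|=0$.

A weak query at any state keeps $x_1$ fixed, so its divergence is at most
$\mu(x_1)^2\le4\varsigma^8=1/(2Q)$. Since
$\|\bu^+-\bu^-\|_*=2\varsigma^2\|u_1\|_*$, the claim follows
from~\eqref{eq:lecam}.\footnote{If $X_t$ is required to have a density for
$t>0$, give the first coordinate of $X_0$ a centered Gaussian law with small
variance, and average $\|\cdot\|_*^2$ over it. The simulators are unchanged. By
dominated convergence, the separation and the approximation error tend to the
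values above as the variance tends to zero.}

\paragraph{Part (b).}
Let $\sigma=1$, $X_0\sim\mathcal N(0,1)$ and $b^\pm=\pm\varsigma$, where
$\varsigma=\varsigma_0Q^{-1/2}$ and $\varsigma_0\le1/2$ is a small constant.
The solutions are $v^\pm=w(\cdot\,;\pm\varsigma)$. Since
$X_t\sim\mathcal N(\pm\varsigma t,1+2t)$, Proposition~\ref{prop:stab}(ii)
applies with $k=1$. The other assumptions are immediate.

The networks $V^\pm=u_0\pm\varsigma u_1$ belong to $\cV$. They satisfy
$e_{V^\pm}=0$ and $r_{V^\pm}=\varsigma^2\partial_yu_1$. Taylor's formula in
$\mu$ gives $|\cD V^\pm-\bu^\pm|\le c\varsigma^2$. Thus both approximation
errors are $O(1/Q)$, and
$\|\bu^+-\bu^-\|_*\ge\varsigma\|\cD u_1\|_*$ if $\varsigma_0$ is small enough.

All paths returned by a strong query are known translates of the single path
$\pm\varsigma r+\sqrt2W_r$. The divergence per query is therefore at most
$\varsigma^2\le1/(2Q)$, and \eqref{eq:lecam} applies. \qed

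\subsection{Proof of Theorem~\ref{thm:dc}}

Let $\varepsilon_*=C\ell^q(h^\alpha+\sqrt{p/B})$, with $C$ and $q$ large enough
for Steps 2 and 3. Let $V^\circ$ minimize $\Res$ over $\cV$. We construct four
events, each of probability at least $1-\delta$, and then argue
deterministically on their intersection. Replacing $\delta$ by $\delta/4$ at
the end changes only the constants.

\paragraph{Step 1: the rough coefficients.}
Let $\zeta_s=X_s^{0,x}-x$. It\^o's formula gives
\[
\E\zeta_\tau=\E\int_0^\tau b\,\dd s,\qquad
\E[\zeta_\tau\zeta_\tau^\top]
=\E\int_0^\tau\big(2a+\zeta_sb^\top+b\zeta_s^\top\big)\dd s,
\]
with $a$ and $b$ evaluated at $X_s^{0,x}$. By \eqref{eq:mom} and the Lipschitz
property, the estimates launched from $x$ satisfy
\[
|\E\hat b-b(x)|+|\E\hat a-a(x)|\le C\sqrt\tau\,\wt x^2 .
\]
By the Marcinkiewicz--Zygmund inequality, a centered average of $m$ independent
copies of a real variable $Y$ has $L^r$ norm at most $c\sqrt{r/m}\,\|Y\|_{L^r}$.
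Applied to each entry, this gives
\[
\|\hat b-\E\hat b\|_{L^r}\le\frac{Cr\wt x}{\sqrt{m\tau}},\qquad
\|\hat a-\E\hat a\|_{L^r}\le\frac{Cr^{3/2}\wt x^2}{\sqrt m}.
\]
Within a block, $a(X_t)$ and $b(X_t)$ move by at most $Cr^q\sqrt\tau$ in $L^r$.
Recall that $m=N_0^2$ and $T/(2N_0)\le\tau\le T/N_0$. Integrating over the
state at the start of the block, we obtain for every $(i,j)$
\[
\big\||\hat a-a(X^i_{t_j})|+|\hat b-b(X^i_{t_j})|\big\|_{L^r}
\le Cr^qN_0^{-1/2}.
\]
Now use Markov's inequality with $r=\ell$, a union bound and~\eqref{eq:mom}.
Since $N_0\ge CM^2\ell^q$, there is an event $\Omega_0$ of probability at least
$1-\delta$ on which
\[
\max_i\sup_t\wt{X_t^i}\le K_0:=C\ell^q,\qquad
|\hat a-a|^2+\beta^{-1}|\hat b-b|^2\le(32M)^{-2}\ \text{ at all }(i,j).
\]
On $\Omega_0$, the Cauchy--Schwarz inequality gives, for all $V,\bar V\in\cV$,
\begin{equation}\label{eq:pilot}
\|(\hat\cL-\cL)(V-\bar V)\|_B\le\frac1{32M}\|\cD(V-\bar V)\|_B .
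\end{equation}

\paragraph{Step 2: empirical and population norms.}
By Assumptions~\ref{a:net} and~\ref{a:lip}, the functions $r_V$, $\cA V$ and
$\cD V$ are $(C,\alpha)$-regular, uniformly in $V\in\cV$. Put
\[
\Res_B(V)^2=\|r_V\|_B^2+\frac1B\sum_i|e_V(X_T^i)|^2 .
\]
Apply Lemma~\ref{lem:loc} twice, with $\kappa=1/2$, $r=\ell$ and
$F=C\sup_t\wt{X_t}^q$. In the two applications, take $A=\Sigma$ equal to
\[
\sum_jh_j\,r_V(t_j,X_{t_j})^2+|e_V(X_T)|^2
\qquad\text{and}\qquad\sum_jh_j|\cD(V-\bar V)(t_j,X_{t_j})|^2,
\]
which have $p$ and $2p$ parameters. The Lipschitz hypothesis follows
from~\eqref{eq:lip} and Assumption~\ref{a:lip}. Then apply Lemma~\ref{lem:grid}
with $\kappa=1/4$. Outside two events of probability at most $\delta$ each, for
all $V,\bar V\in\cV$,
\begin{gather}
\Res(V)\le2\Res_B(V)+\varepsilon_*,\qquad
\Res_B(V)\le2\Res(V)+\varepsilon_*,\label{eq:n1}\\
\|\cD(V-\bar V)\|_B\le2\|\cD(V-\bar V)\|+\varepsilon_*
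\le2M\big(\Res(V)+\Res(\bar V)\big)+\varepsilon_* .\label{eq:n2}
\end{gather}
The last inequality uses Assumption~\ref{a:stab}.

\paragraph{Step 3: the noise in the temporal differences.}
Order the pairs $(i,j)$, $0\le j\le N$, lexicographically. Let
$\mathcal G_{ij}$ be generated by the states up to and including $X^i_{t_j}$
and by the auxiliary queries launched from them. Then $\hat r_V(i,j)$ is
$\mathcal G_{ij}$-measurable. Because queries use independent noise,
$X^i_{t_{j+1}}$ still follows the transition law of~\eqref{eq:sde} given
$\mathcal G_{ij}$.

For a fixed $\bar V\in\cV$, write $D_{\bar V}=\bar r_{\bar V}+\xi_{\bar V}$,
where $\bar r_{\bar V}(i,j)=\E[D_{\bar V}(i,j)\mid\mathcal G_{ij}]$. With
$x=X^i_{t_j}$, Dynkin's formula and the regularity of $\cA\bar V$ give
\begin{equation}\label{eq:tdbias}
|\bar r_{\bar V}(i,j)-r_{\bar V}(t_j,x)|
=\Big|\frac1h\int_{t_j}^{t_{j+1}}
\big(\E\cA\bar V(s,X_s^{t_j,x})-\cA\bar V(t_j,x)\big)\dd s\Big|
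\le Ch^\alpha\wt x^q .
\end{equation}
The variable $h\xi_{\bar V}(i,j)$ is the conditionally centered version of
$\bar V(t_{j+1},X^i_{t_{j+1}})-\bar V(t_{j+1},x)$. By~\eqref{eq:mom}, its
conditional $L^r$ norms are at most $C\sqrt{rh}\,\wt x$. It is therefore
conditionally sub-Gaussian with variance proxy $Ch\wt x^2$.

Fix $V$ as well, and put $\psi_V=\hat r_{V^\circ}-\hat r_V$. Successive
conditioning shows that, for a constant $K_1=CK_0^2$ and all $\lambda>0$,
\[
\E\exp\Big(\lambda\sum_{i,j}h_j\psi_V\xi_{\bar V}\1\{\wt{X^i_{t_j}}\le K_0\}
-\frac{\lambda^2K_1}2\sum_{i,j}h_j\psi_V^2\Big)\le1 .
\]
Take $\lambda=1/(6K_1)$. Apply Markov's inequality and a union bound over a
$1/(BN)$-net of $\Theta^2$, which has at most $(3R_\Theta BN)^{2p}$ points. On
$\Omega_0$ and outside an event of probability at most $\delta$, every pair in
the net satisfies
\[
2\langle\xi_{\bar V},\psi_V\rangle_B\le\tfrac16\|\psi_V\|_B^2+24K_1p\ell/B .
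\]
On $\Omega_0$, the entries of $\psi_V$ and their Lipschitz constants in the
parameter are at most $C\ell^q$. For $\xi_{\bar V}$ they are at most
$CN\ell^q$. Moving to the net thus changes each side by at most $C\ell^q/B$.
Consequently,
\begin{equation}\label{eq:offset}
2\langle\xi_{\bar V},\hat r_{V^\circ}-\hat r_V\rangle_B
\le\tfrac16\|\hat r_{V^\circ}-\hat r_V\|_B^2+\varepsilon_*^2
\qquad\text{for all }V,\bar V\in\cV .
\end{equation}

\paragraph{Step 4: one iteration.}
The preceding bounds are uniform over $\cV$, so they apply to the
data-dependent network $\bar V=V_n$. For $V\in\cV$, define
\[
y_V=\bar r_{V_n}+\hat r_V-\hat r_{V_n}
=r_V+(\hat\cL-\cL)(V-V_n)+(\bar r_{V_n}-r_{V_n})
\]
and $\Phi(V)^2=\|y_V\|_B^2+\frac1B\sum_i|\hat e_V(X^i_T)|^2$. Since
$g\in C^2_p$, we have $|\hat e_V-e_V|\le C\ell^q/B$ at the terminal states on
$\Omega_0$. Together with \eqref{eq:pilot}, \eqref{eq:n2} and
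\eqref{eq:tdbias}, this gives
\begin{equation}\label{eq:Phi}
|\Phi(V)-\Res_B(V)|\le\tfrac1{16}\big(\Res(V)+\Res(V_n)\big)+2\varepsilon_* .
\end{equation}

The loss in~\eqref{eq:dc} equals
$\Phi(V)^2+2\langle\xi_{V_n},y_V\rangle_B+\|\xi_{V_n}\|_B^2$, and its last term
does not depend on $V$. Also $y_{V^\circ}-y_V=\hat r_{V^\circ}-\hat r_V$. The
minimality of $V_{n+1}$ and \eqref{eq:offset} therefore give
\[
\Phi(V_{n+1})^2\le\Phi(V^\circ)^2
+\tfrac13\big(\Phi(V_{n+1})^2+\Phi(V^\circ)^2\big)+\varepsilon_*^2 .
\]
Hence $\Phi(V_{n+1})\le\frac32\Phi(V^\circ)+2\varepsilon_*$. By \eqref{eq:n1}
and \eqref{eq:Phi},
\begin{align*}
\Res(V_{n+1})&\le3\Phi(V^\circ)
+\tfrac18\big(\Res(V_{n+1})+\Res(V_n)\big)+9\varepsilon_*,\\
\Phi(V^\circ)&\le\tfrac{33}{16}\Res(V^\circ)+\tfrac1{16}\Res(V_n)
+3\varepsilon_* .
\end{align*}
Substituting the second line into the first, we find
\[
\Res(V_{n+1})\le\tfrac5{14}\Res(V_n)+\tfrac{99}{14}\Res(V^\circ)
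+21\varepsilon_* .
\]
By induction, $\Res(V_n)\le2^{-n}\Res(V_0)+11\Res(V^\circ)+33\varepsilon_*$ for
all $n$. Assumption~\ref{a:stab} completes the proof. \qed

\end{document}
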